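# The time needed to approximate the minimum consistent acyclic DFA and decision diagram

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to polylogarithmic factors in the exponent, the time needed to approximate the smallest acyclic DFA and OBDD consistent with a sample of size $n$. A ratio $n/t$ is attainable in time $2^{O(t\log n)}$. Under the randomized Exponential Time Hypothesis, there is a constant $c$ such that it is not attainable in time $2^{t/\log^c n}n^{O(1)}$, for $t$ ranging from $\log^c n$ to $n$. In particular, no polynomial-time algorithm achieves the ratio $n/\log^c n$. The bounds remain valid when the order of variables may be chosen freely.

*Keywords:* Finite automata; Ordered binary decision diagrams; Approximation; Exponential Time Hypothesis; Computational complexity

## 1. Introduction

In the minimum consistency problem for deterministic finite automata (DFAs), one is given strings labeled as positive or negative and seeks a smallest DFA that agrees with the labels. The problem arises in learning from examples and in minimizing incompletely specified machines. If the strings have $n$ symbols in total, their prefix tree is a solution with at most $n+1$ states. The question for approximation is therefore how much can be gained over the ratio $n$, and at what cost in time.

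Gold [11] and Angluin [2] proved the exact problem NP-hard, and Pitt and Warmuth [17] excluded the ratio $n^{1/14-\varepsilon}$ unless P = NP. Shimozono, Hirata and Shinohara [19] studied acyclic DFAs and ordered binary decision diagrams (OBDDs) with a fixed order of variables. They excluded the ratios $n^{1/28-\varepsilon}$ and $n^{1/21-\varepsilon}$, respectively, and left open the case of a freely chosen order.

The strongest published bound known to us is that of Chalermsook, Laekhanukit and Nanongkai [7]. They showed that it is NP-hard to distinguish samples having a consistent acyclic DFA of size $n^{\varepsilon}$ from samples having no consistent DFA of size below $n^{1-\varepsilon}$. They also obtained the exponent $1-\varepsilon$ for OBDDs. Recent work [10] treats prefix-closed samples. The reductions in [7,10,19] start from graph coloring, whose known hardness ratios fall short of $n$ by a factor $2^{\log^{\beta}n}$ for a constant $\beta>0$, even under quasi-polynomial reductions (see, e.g., [16]).

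In this paper, we give a reduction that loses only polylogarithmic factors on both sides of the gap. It translates a 3CNF formula with $N$ clauses into a sample whose size $n$ can be chosen from $N\operatorname{polylog}N$ upward. The optimum is at most $N\operatorname{polylog}n$ if the formula is satisfiable. Otherwise it is at least $n/\operatorname{polylog}n$, for every order of variables.

Under the randomized Exponential Time Hypothesis, this raises the polynomial-time nonapproximability from $n^{1-\varepsilon}$ to $n/\operatorname{polylog}n$. It also shows that exhaustive search is nearly optimal for smaller ratios. For example, the ratio $n^{1-\varepsilon}$ requires time $2^{n^{\varepsilon}/\operatorname{polylog}n}$. A trade-off of this kind was proved for independent sets in [6], with a loss of $n^{\varepsilon}$ in the exponent. Our reduction is randomized, and our hypothesis is stronger than P ≠ NP. We also identify a complexity assumption that is both necessary and sufficient for the bound $n/\operatorname{polylog}n$.

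The proof uses several earlier ideas. We amplify a gap for linear equations by the composition of Arora, Babai, Stern and Sweedyk [3]. We test the equations with Hadamard codes as Khot [15] does, with Fourier analysis in the manner of Håstad [12]. Hiding a label by secret sharing is used by Hirahara [13]. Cutting an arbitrary variable order into a communication protocol goes back to Alon and Maass [1], and the last step is Occam's razor [5]. The near-linear size of our automaton comes from naming each unknown of the amplified system by a short formula. The automaton evaluates these formulas and never stores a solution of the large system.

## 2. Acyclic DFAs, OBDDs and the consistency problems

The alphabet is $\{0,1\}$, and logarithms are to base 2.

**Definition 1.** A *DFA* consists of a finite set of states, an initial state, a set of accepting states and a partial transition function. It rejects any string on which it meets an undefined transition. Its *size* is its number of states. An *ADFA* is a DFA without cycles.

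A state is *redundant* if its two transitions are defined and have the same target. It is *essential* if it is accepting or not redundant.

An *OBDD* on $L$ variables is an ADFA whose states lie in levels $0,\dots,L$. The initial state is in level 0, the only accepting state is in level $L$, and each transition advances one level. The size of an OBDD is its number of non-redundant states.

Levels are not required in [19]. Our lower bounds hold with or without this requirement.

A *sample* $S$ is a pair of disjoint finite sets of strings, called the positive and the negative examples. We assume that there is a positive example. The *size* $n$ of $S$ is the total length of its examples. An automaton is *consistent* with $S$ if it accepts every positive example and no negative one. If all examples have length $L$ and $\pi$ is a permutation of the $L$ positions, then $x^\pi$ and $S^\pi$ denote a permuted string and the permuted sample.

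**Definition 2.** Each of the following problems asks for a solution of minimum size.

(i) MIN CON ADFA: an instance is a sample $S$, and a solution is an ADFA consistent with $S$.

(ii) MIN CON OBDD: an instance is a sample $S$ with examples of equal length, and a solution is an OBDD consistent with $S$.

(iii) MIN CON REORDERED OBDD: an instance is as in (ii), and a solution is a permutation $\pi$ together with an OBDD consistent with $S^\pi$.

An algorithm *approximates* a problem within a ratio $R$ if it outputs a solution of size at most $R$ times the optimum. A randomized algorithm must do so with probability at least $2/3$.

We use the *randomized Exponential Time Hypothesis* (rETH) in the following form: no bounded-error randomized algorithm decides 3SAT with $N$ clauses in time $2^{o(N)}$. This follows from the usual formulation by the sparsification lemma [14].

We need two published theorems. The first is the quasi-linear PCP theorem, in its standard 3CNF form.

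**Fact A** (Dinur [8], building on [4]). *There are a constant $\gamma>0$ and a polynomial-time map from 3CNF formulas $\varphi$ with $N$ clauses to 3CNF formulas $\psi$ with $N(\log N)^{O(1)}$ clauses, with the following properties. If $\varphi$ is satisfiable, so is $\psi$. Otherwise, every assignment falsifies at least a fraction $\gamma$ of the clauses of $\psi$.*

In a two-player game, a referee draws a pair of questions, each player answers seeing only their own question, and the referee accepts or rejects. The *value* is the largest achievable acceptance probability. In a *projection game*, for each pair of questions and each answer of the first player, at most one answer of the second is accepted. In the *$g$-fold repetition*, the players receive the questions of $g$ independent copies at once and must win every copy.

**Fact B** (Rao [18]; this form is [9, Corollary 1.2]). *If a projection game has value at most $1-\varepsilon$, then its $g$-fold repetition has value at most $(1-\varepsilon^2/16)^g$.*

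## 3. Nonapproximability and running time

We begin with two simple upper bounds, against which the theorem should be measured.

**Lemma 3.** *For each problem of Definition 2 and each integer $1\le t\le n$, the following hold.*

(i) *The ratio $n/t$ is attainable in deterministic time $2^{O(t\log n)}$.*

(ii) *If $t\le\sqrt n$, a ratio $O(n/t)$ is attainable in randomized polynomial time, given an oracle for 3SAT instances of size $t^{O(1)}$.*

**Proof.** The prefix tree of the positive examples, with its leaves merged in the case of OBDDs, is a solution of size at most $n+1$.

(i) This tree suffices if the optimum exceeds $2t$, so it is enough to try all solutions of size at most $2t$. Each has a description of $O(t\log n)$ bits. For an OBDD, we list the non-redundant states, the variables they test, the relative order of these variables, and the next non-redundant state along each transition.

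(ii) We may assume that $t$ is large. Suppose first that a positive example has length at least $t$. For ADFAs the optimum then exceeds $t$, and the tree suffices. For OBDDs there are at most $n/t$ examples. We take the prefix tree of all examples, make each state with a single child redundant, and merge the positive leaves. The resulting size is $O(n/t)$.

Otherwise, draw $t^4$ examples independently, with probabilities proportional to their lengths. Use the oracle to search for a solution $M$ of size at most $t$ consistent with them. The queries have size $t^{O(1)}$, because an ADFA of this size automatically rejects all strings of length at least $t$. If there is no such $M$, the prefix tree suffices.

The candidates compute only $2^{O(t\log t)}$ functions. Hence, except with probability $2^{O(t\log t)}e^{-t^3}$, the examples misclassified by $M$ have total length at most $n/t$. Put the prefix tree of these examples, in the variable order of $M$, in front of $M$. A transition leaving this tree goes to the state that $M$ would have reached. A tree state gives the verdict of $M$, reversed if it represents a misclassified example. For OBDDs, merge the accepting states. The result is consistent with the whole sample and has size at most $t+n/t+1$. □

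Call an integer function $t$ *admissible* if it is nondecreasing, is computable in time $n^{O(1)}$, and satisfies $t(n)\le n$ and $t(3n)=O(t(n))$ for large $n$. Our main theorem says that Lemma 3(i) is nearly optimal.

**Theorem 4.** *There is a constant $c$ for which rETH implies the following. Let $t$ be admissible, with $t(n)\ge\lfloor\log^c n\rfloor$ for large $n$. Then none of* MIN CON ADFA, MIN CON OBDD *and* MIN CON REORDERED OBDD *can be approximated within the ratio $n/t(n)$ in randomized time*
$$2^{t(n)/\log^c n}\,n^{O(1)}.$$
*In particular, none can be approximated within $n/\log^c n$ in randomized polynomial time. This holds even for samples whose examples have a common length $O(\log^{27}n)$.*

**Proof.** We construct a randomized reduction. Its input is a 3CNF formula $\varphi$ with $N$ clauses and a sufficiently large integer $k\ge\log N$, and it runs in time $2^{O(k)}$. For an absolute integer constant $a$, its output $S$ has the following properties with probability $1-o(1)$ as $k\to\infty$.

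(R1) $S$ is a sample whose size $n_k=(432+o(1))k^{28}2^k$ depends only on $k$. Its examples have a common length $O(k^{27})$.

(R2) If $\varphi$ is satisfiable, then $S$ is consistent with an OBDD that has at most $Nk^a$ states, counting redundant ones.

(R3) If $\varphi$ is unsatisfiable, then for every $\pi$, each DFA consistent with $S^\pi$ has more than $2^k$ essential states.

Let $\psi$ be given by Fact A, and let $X$ be its set of variables. Thus $|X|\le Nk^{O(1)}$.

From now on, a *formula* is an arithmetic expression over $\mathbb F_2$, written with the symbols of $X$, the symbols $0,1,+,\cdot$ and parentheses. Its *length* is its number of symbols. We introduce an unknown $Z_F$ for every formula $F$. Different strings have different unknowns, even if they compute the same function.

A *check* is a finite affine form
$$T=\sigma+\sum_F\tau_FZ_F$$
over $\mathbb F_2$. Let $V(T)$ consist of the formulas with $\tau_F=1$ and the formula $0$, which is included to make the set nonempty.

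A *table* is an arbitrary map $z$ from formulas to $\mathbb F_2$. It *fails* $T$ if $T(z)=1$, where $z(F)$ is substituted for $Z_F$. An assignment $y$ to $X$ is identified with the table $F\mapsto F(y)$. When a check is drawn at random, we regard the random choices that produced it as part of its description.

**Lemma 5.** *For some $h=O(\log k)$, one can efficiently draw a check $T$ with the following properties.*

(i) *Every assignment satisfying $\psi$ fails $T$ with probability at most $k^{-22}$.*

(ii) *If $\varphi$ is unsatisfiable, every table fails $T$ with probability at least $1/(4k^2)$.*

(iii) *$V(T)$ has at most $h$ members, each of length at most $h$. Every linear combination of them can be efficiently rewritten as an equivalent formula of length at most $h$.*

**Proof.** Call a random check a *$(u,v)$-test* if it satisfies (i) and (ii) with the bounds $u$ and $v$.

Choose a uniformly random clause of $\psi$, and write its literals as $x_j+e_j$ with $e_j\in\mathbb F_2$. For independent uniform bits $s_j$, take the check
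$$1+\sum_j s_j(Z_{x_j}+e_j).$$
A table fails it with probability $1/2$ if its restriction to $X$ satisfies the clause, and with probability 1 otherwise. So this is a $(1/2,(1+\gamma)/2)$-test. We improve it by two operations.

*Power.* Draw independent copies $T_1,\dots,T_d$ of a $(u,v)$-test. Write $T_i=\sigma_i+\sum_{F\in V_i}Z_F$, and let $E_i$ be the formula $(\sigma_i+\sum_{F\in V_i}F)$. Define
$$U_0=1,\qquad U_i=\sigma_iU_{i-1}+\sum_{F\in V_i}Z_{E_1\cdots E_{i-1}\cdot(F)},$$
where an empty product is omitted.

For an assignment $y$, induction gives $U_i(y)=T_1(y)\cdots T_i(y)$. For a table $z$, fix $T_1,\dots,T_{i-1}$ with $U_{i-1}(z)=1$. Then $U_i(z)=T_i(z')$, where the table
$$z'(F)=z(E_1\cdots E_{i-1}\cdot(F))$$
does not depend on $T_i$. Hence $U_d$ is a $(u^d,v^d)$-test.

*Sum.* Draw $w=\lceil1/v\rceil$ independent copies $T_i$ of a $(u,v)$-test and independent uniform bits $s_i$. Take the check $\sum_i s_iT_i$. A table that fails one copy with probability $p$ fails the sum with probability $(1-(1-p)^w)/2$. This is at most $wp/2\le p/v$, and it exceeds $1/4$ when $p\ge v$. Hence the sum is a $(u/v,1/4)$-test.

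Choose a constant $d_0$ with $(1+\gamma)^{-d_0}\le2^{-22}$. Take the $d_0$-th power of the first test, and then apply the sum operation. This gives a $(2^{-22},1/4)$-test involving $O(1)$ formulas of length $O(1)$. Let $T$ be its $d$-th power, for $d=\lceil\log k\rceil$. Properties (i) and (ii) follow.

The set $V(T)$ has $O(d)$ members, each of length $O(d)$. Any linear combination of them can be written as
$$G_1+E_1\cdot\bigl(G_2+E_2\cdot(\cdots+E_{d-1}\cdot(G_d)\cdots)\bigr),$$
where $G_i$ is 0 or a sum of members of $V_i$. All $G_i$ and $E_i$ have constant length, which proves (iii). □

Next we split a check into three pieces. Draw $T=\sigma+\sum_G\tau_GZ_G$ as in Lemma 5. Then draw $F\in V(T)$, $\xi\in\mathbb F_2^{V(T)}$ and two bits $\lambda,\mu$, uniformly and independently. Put
$$\xi'=\xi+\mu e_F+\lambda\tau,$$
where $e_F$ is the unit vector at $F$. We call the result a *triple*. Its three *views* are
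$$(T,\xi),\qquad(F,\mu),\qquad(T,\xi'),$$
and its *key* is $\kappa=\lambda\sigma$.

Let $H_1$ and $H_3$ be the short formulas for $\sum_G\xi_GG$ and $\sum_G\xi'_GG$. Let $H_2$ be $F$ if $\mu=1$, and $0$ otherwise. Each $H_j$ has length at most $h$ and is determined by the $j$-th view. For every assignment $y$,
$$H_1(y)+H_2(y)+H_3(y)=\kappa+\lambda T(y).\tag{1}$$

**Lemma 6.** *Suppose that $\varphi$ is unsatisfiable, and put $\rho=1-k^{-6}/32$. Draw $g\ge0$ independent triples, with keys $\kappa_1,\dots,\kappa_g$. For $j=1,2,3$, let $f_j$ be a $[-1,1]$-valued function of their $j$-th views. Then*
$$\bigl|\mathbb E[(-1)^{\kappa_1+\dots+\kappa_g}f_1f_2f_3]\bigr|\le\rho^g.$$

**Proof.** Consider the following projection game. The first player receives $T$ and answers with $\alpha\in\mathbb F_2^{V(T)}$. The second receives $F$ and answers with a bit $\beta$. They win if $T(\alpha)=0$ and $\alpha(F)=\beta$.

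A strategy of the second player is a table $z$. If $z$ fails $T$, then every $\alpha$ with $T(\alpha)=0$ differs from $z$ somewhere in $V(T)$. So the players lose with probability at least $1/(4k^2h)\ge k^{-3}$. By Fact B, the $g$-fold repetition has value at most $(1-k^{-6}/16)^g\le\rho^{2g}$.

Now fix the questions $T_i,F_i$ of the $g$ triples. Expand $f_1,f_2,f_3$ in Fourier series in $\xi,\mu,\xi'$, respectively. The coefficients $\hat f_1(\alpha)$ and $\hat f_3(\alpha')$ depend only on $(T_i)_i$, and $\hat f_2(\beta)$ depends only on $(F_i)_i$. By Parseval's identity, the squared coefficients of each function sum to at most 1.

Averaging over $\xi$ leaves only the terms with $\alpha=\alpha'$. Averaging over $\mu$ forces $\beta=\alpha(F)$, where $\alpha(F)=(\alpha_i(F_i))_i$. Averaging over $\lambda$ forces $T_i(\alpha_i)=0$ for all $i$; call such an $\alpha$ *valid*. The expectation in the lemma is therefore
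$$\mathbb E\sum_{\alpha\text{ valid}}\hat f_1(\alpha)\,\hat f_2(\alpha(F))\,\hat f_3(\alpha).$$
By the Cauchy–Schwarz inequality, its square is at most
$$\mathbb E\sum_{\alpha\text{ valid}}\hat f_1(\alpha)^2\,\hat f_2(\alpha(F))^2.\tag{2}$$

In the repeated game, let the players answer $\alpha$ and $\beta$ with probabilities $\hat f_1(\alpha)^2$ and $\hat f_2(\beta)^2$, and answer arbitrarily with the remaining probability. They win with probability at least (2). Hence (2) is at most $\rho^{2g}$. □

We now translate triples into strings. Put $\ell=k^2$ and $r=k^{20}$. To encode a formula of length at most $h$, pad it with blanks to $h$ symbols and use $\lceil\log(|X|+7)\rceil$ bits per symbol. This takes $O(k\log k)$ bits. Pad the code with zeros to $\ell$ bits.

A *slot* consists of a header followed by $\ell^3$ data bits. The data bits are the leaves, from left to right, of a complete $\ell$-ary tree of depth 3. The *windows* of an internal node are the leaf sets of the subtrees rooted at its $\ell$ children. The header has $\lceil\log(2+\ell+\ell^2)\rceil$ bits, and it either declares the slot empty or names an internal node. In the latter case, the slot *stores* the $\ell$-bit word formed by the parities of that node's windows.

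A *block* for a bit $b$ consists of $18r$ slots and one final bit. It is drawn as follows.

(a) Draw $r$ independent triples, with keys $\kappa_1,\dots,\kappa_r$.

(b) Go through their $3r$ formulas, triple by triple. Give each a uniformly random unused slot and a uniformly random internal node of that slot, to be named in its header. These choices, called the *layout*, are independent of the triples.

(c) Choose the data bits of each used slot uniformly, subject to storing the code of its formula. Declare the other slots empty and set their data bits to zero.

(d) Set the final bit to $b+\kappa_1+\dots+\kappa_r$.

An *example with label $b$* is a concatenation of $2k+1$ independent blocks for $b$. Denote its distribution by $D_b$. Its length is $L=(36+o(1))k^{27}$. The sample $S$ consists of $m=12k2^k$ independent examples with uniformly random labels, where label 1 means positive.

Step (c) shows that two examples coincide with probability at most $2^{-(\ell^3-\ell)}$. So, with probability $1-o(1)$, all examples are distinct and both labels occur. This gives (R1). The construction takes time $2^{O(k)}$. Each uniform choice from a set whose size is not a power of two can be simulated with $O(k)$ fair bits, with total statistical error $o(1)$.

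**Lemma 7.** *Property* (R2) *holds with probability $1-o(1)$.*

**Proof.** Let $y$ satisfy $\psi$. Define the *value* of a block as the sum of its final bit and the values under $y$ of all its stored formulas. By (1) and Lemma 5(i), a block for $b$ has value $b$ except with probability at most $rk^{-22}=k^{-2}$. Thus the majority of the block values in an example differs from its label with probability at most
$$2^{2k+1}k^{-2(k+1)}=o(1/m).$$

An automaton computes this majority from left to right. Its state records the following:

- the position in the string, the number of completed blocks of value 1, and the partial sum in the current block;
- the current header and the partial parity of the current window;
- the bits decoded so far of the current symbol;
- the completed symbols of the current formula, with each variable replaced by its value under $y$.

The first two items have $k^{O(1)}$ possibilities, and the third has $O(|X|)$. The last has at most $8^h=k^{O(1)}$, because the name of a variable is discarded as soon as it has been read. The assignment $y$ is built into the transitions.

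Leave transitions on malformed input undefined, and merge the states of level $L$ with majority 1 into a single accepting state. This gives an OBDD with $Nk^{O(1)}$ states. It is consistent with $S$ with probability $1-o(1)$. □

For (R3), we first show that every variable order separates the three views of many triples. Say that a set of positions *covers* an internal node if it meets every window of that node.

**Lemma 8.** *Every linear order on the data positions of a block can be cut into consecutive intervals $I_1,I_2,I_3$, each of which covers a node in at least $6r$ slots.*

**Proof.** Let $I_1$ be the shortest prefix that covers a node in $6r$ slots. Adding a position affects only one slot, so there are $12r$ slots in which $I_1$ covers no node. In each of them the root is not covered, and we can choose a child $\nu$ of the root that has no leaf in $I_1$.

The rest of the order covers all $12r$ chosen nodes. Let $I_2$ be the shortest interval following $I_1$ that covers $6r$ of them. Each of the other $6r$ chosen nodes has a child with no leaf in $I_1\cup I_2$. That child has depth 2, so it is internal, and the remaining interval $I_3$ covers it. □

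**Lemma 9.** *Property* (R3) *holds with probability $1-o(1)$.*

**Proof.** Let $\varphi$ be unsatisfiable, and put $K=2^k$. Fix a permutation $\pi$ and a DFA $M$ with at most $K$ essential states.

Call the initial state and the successors of essential states *entries*. There are at most $2K+1$ entries. From an entry, the computation is independent of the input until it reaches an essential state. Hence at most
$$W=(2K+1)(L+1)=2^{O(k)}$$
states are reachable within $L$ steps.

We claim that
$$\Bigl|\Pr_{x\sim D_0}[M\text{ accepts }x^\pi]-\Pr_{x\sim D_1}[M\text{ accepts }x^\pi]\Bigr|\le2^{-\Omega(k^2)}.\tag{3}$$
We pass from $D_0$ to $D_1$ by changing one block at a time. So it suffices to prove a bound of this form for one block, with all other blocks fixed arbitrarily.

Apply Lemma 8 to the order in which $\pi$ presents the data positions of this block. Cut $x^\pi$ into three consecutive pieces containing $I_1,I_2,I_3$, respectively. Call a triple *good* if, for each $j$, the node given to its formula $H_j$ is covered by $I_j$. The number $g$ of good triples depends only on the layout.

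When a formula $H_j$ is placed, fewer than $3r$ slots are in use. So at least $3r$ unused slots have a node covered by $I_j$. There are $18r$ slots, each with at most $3\ell^2$ internal nodes. Therefore each triple is good with probability at least $p=(18\ell^2)^{-3}$, whatever the earlier choices were. Since $rp(1-\rho)=\Omega(k^{20-12-6})$, we obtain
$$\mathbb E[\rho^g]\le\bigl(1-p(1-\rho)\bigr)^r=2^{-\Omega(k^2)}.\tag{4}$$

Condition on the layout, on the triples that are not good, and on their data bits. For each formula $H_j$ of a good triple, let the *pivots* be the first positions of $I_j$ in each of the $\ell$ windows of its node. Condition also on the non-pivot data bits of its slot.

These non-pivot bits are uniform whatever formula is stored. Thus the good triples are still independent and have their original distribution. The pivots of $H_j$ are now determined by the $j$-th view, and they lie in the $j$-th piece of $x^\pi$.

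Let $A_e$ indicate that $M$ accepts when the final bit of the block is set to the constant $e$. Summing over the states of $M$ at the two cuts expresses $A_e$ as a sum of at most $W^2$ products $f_1f_2f_3$. Here $f_j$ is a $\{0,1\}$-valued function of the $j$-th views of the good triples.

If $\kappa$ is the sum of all $r$ keys, the acceptance indicators for $b=0$ and $b=1$ differ by
$$A_\kappa-A_{\kappa+1}=(-1)^\kappa(A_0-A_1).$$
The keys of the triples that are not good have been fixed. So Lemma 6 bounds the absolute value of the conditional expectation by $2W^2\rho^g$. Together with (4), this proves (3).

By (3), the pair $(\pi,M)$ misclassifies a random labeled example with probability at least $1/3$. It therefore agrees with all $m$ labels with probability at most $(2/3)^{12kK}\le2^{-7kK}$.

It remains to count the pairs. Number the essential states. The behavior of $M$ on strings of length $L$ is determined by which of them accept, together with one record for the initial state and one for each transition out of an essential state. A record gives the first essential state reached from that entry and the number of steps needed, or says that none is reached within $L$ steps. For large $k$, the number of pairs of a permutation and a behavior is thus at most
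$$L!\cdot2^K\bigl(K(L+1)+1\bigr)^{2K+1}\le K^K\,2^K\,K^{4K+2}\le2^{6kK}.$$
By the union bound, (R3) fails with probability at most $2^{-kK}$. □

We can now finish the proof of the theorem. Take $a\ge29$ large enough for (R2). For large $k$ we have
$$2^k\le n_k\le2^kk^a,\qquad n_{k-1}\le n_k\le3n_{k-1}.$$
With probability $1-o(1)$, the optimum of each of the three problems is at most $Nk^a$ if $\varphi$ is satisfiable, and at least $2^k$ otherwise. Suppose that
$$t(n_k)>Nk^{2a}.\tag{5}$$
Then $Nk^a\cdot n_k/t(n_k)<2^k$. So an algorithm with ratio $n/t(n)$ decides $\varphi$ with bounded error: we run it on $S$ and test whether it returns a solution of size below $2^k$.

Put $c=2a+2$. Given $\varphi$ with $N$ large, choose the least integer $k\ge\log N$ that satisfies (5). Since $t(n_k)\ge k^{2a+2}$, such a $k$ exists and is at most $\sqrt N+1$.

The first candidate $k_0=\lceil\log N\rceil$ violates (5), because $t(n_{k_0})\le n_{k_0}\le2Nk_0^a$. Hence $k-1$ is also a candidate that violates (5). By admissibility,
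$$t(n_k)=O(t(n_{k-1}))=O(Nk^{2a}).$$
An approximation algorithm with the running time in the theorem would therefore decide $\varphi$ in time
$$2^{O(N/k^2)+O(k)}=2^{o(N)},$$
contrary to rETH. □

Property (R3) allows cycles, so Theorem 4 also holds for the minimum consistent DFA problem. Other choices of $k$ give results under weaker hypotheses, and Lemma 3(ii) supplies converses.

**Corollary 10.** *For each problem of Definition 2, the following hold.*

(i) *The ratio $n/\log^C n$ is attainable in randomized polynomial time for every constant $C$ if and only if, for every $\varepsilon>0$, 3SAT is decidable in randomized time $2^{O(N^\varepsilon)}$.*

(ii) *The ratio $n/2^{\log^\varepsilon n}$ is attainable in randomized polynomial time for some $0<\varepsilon<1$ if and only if 3SAT is decidable in randomized quasi-polynomial time.*

(iii) *For every $0<\varepsilon<1$, it is NP-hard under bounded-error randomized reductions to distinguish an optimum of at most $n^\varepsilon$ from an optimum of at least $n/\log^{29}n$.*

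**Proof.** For the "only if" parts, we satisfy (5) by taking $k=\lceil N^{1/(C-2a)}\rceil+1$ with $C>2a$ in (i), and $k=\lceil(2\log N)^{1/\varepsilon}\rceil$ in (ii). In both cases 3SAT is decided in time $2^{O(k)}$.

For the "if" parts, apply Lemma 3(ii). In (i), take $t=\lceil\log^{C+1}n\rceil$. In (ii), take $t=\lceil2^{\log^{2\varepsilon}n}\rceil$ for a sufficiently small $\varepsilon$. The assumed algorithms answer queries of size $t^{O(1)}$ in time $n^{O(1)}$, and repetition makes their error negligible.

For (iii), use (R1)–(R3) with $k=\lceil(2/\varepsilon)\log N\rceil$. The reduction then takes polynomial time, and for large $N$ we have $Nk^a\le n_k^\varepsilon$ and $2^k\ge n_k/\log^{29}n_k$. □

## 4. Conclusion

Under rETH, improving on the prefix tree's ratio by a factor $t$ takes time exponential in $t$, up to polylogarithmic factors in the exponent. This holds for acyclic DFAs and for OBDDs with a fixed or a freely chosen order of variables. Together with Lemma 3(ii), used with exhaustive search as the oracle, it places the best polynomial-time ratio at $n/(\log n)^{\Theta(1)}$.

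Two questions remain. Our exponent $c$ depends on the constants in Fact A and has not been optimized, so the exact power of $\log n$ is unknown. The sample is also drawn at random, and we do not know a deterministic reduction with the same parameters.
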